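# When does hedging become exponentially fast? Exact exponents for games with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with a globally strict equilibrium, the Hedge algorithm is known to converge at a rate that is eventually exponential. We determine how long one must wait for that rate, and what happens in the meantime. Consider $N$ players with at most $m$ actions each, payoffs in $[0,1]$, and strictness margin $a\in(0,1)$. Measure time by the sum $\theta$ of the step-sizes. In the worst case, the exponential phase begins at a time of order $N^{\alpha}\log m$, where $1/\alpha=\log_2\frac{2}{1-a}$. The best rate that is uniform in $N$ is a power law: the last iterate's distance to equilibrium, per player, is of order $\theta^{-\log_2\frac{1+a}{1-a}}$. Upper and lower bounds match up to constant factors. The upper bounds allow vanishing steps and light-tailed noise, while the lower bounds hold with perfect information. With two actions per player, the same exponents hold for every constant step below $\log\frac{1+a}{1-a}$, and no uniform rate exists above it.

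## 1. Introduction

We address two questions. If many players hedge in a game with a globally strict equilibrium, how long does it take before they converge exponentially fast? And what rate can be guaranteed regardless of their number?

Both questions come from the work of Cohen, Héliou and Mertikopoulos [5]. They showed that Hedge converges to a globally strict equilibrium at the rate $O(e^{-c\theta_t})$, where $\theta_t$ is the sum of the step-sizes before round $t$. The exponent $c$ depends on payoff gaps and not on the size of the game, which is attractive for the large networks that motivate their analysis. However, the statement is asymptotic. Global strictness only says that deviating players lose $a$ *on average*. Some of them may be rewarded for a long time, and must later unlearn what they have learned.

We find that this effect obeys exact power laws, whose exponents vary continuously with the margin.

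| Quantity | Worst-case order | At $a=1/2$ |
|---|---|---|
| Start of the exponential phase | $N^{1/\log_2\frac{2}{1-a}}\log m$ | $\sqrt N\log m$ |
| Kullback–Leibler (KL) divergence per player | $\theta_t^{-\log_2\frac1{1-a}}$ | $\theta_t^{-1}$ |
| Distance to equilibrium per player | $\theta_t^{-\log_2\frac{1+a}{1-a}}$ | $\theta_t^{-\log_2 3}$ |

The last two rows are worst cases over all $N$, with $m$ fixed. In particular, for every margin, the worst-case wait grows polynomially but sublinearly in the number of players.

**Related Work.** Local convergence to strict equilibria is well understood. The rates of [5] have been extended to other regularizers and feedback models [8], to sets closed under better replies [2], and to accelerated methods [11]. These results assume that play starts near its limit.

For global convergence, Mertikopoulos and Zhou [12] obtained ergodic rates and running-length bounds under variational stability. The underlying argument telescopes a Bregman divergence. In its small-loss form [6, 7], it gives $\sum_t\gamma_t\,\mathbb E\|x(t)-x^*\|=O(N\log m)$ in our setting. This yields a waiting time of $O(N\log m)$ and a *best*-iterate rate of $O(1/\theta_t)$ per player. We know of no better global bound, and of no last-iterate rate for Hedge in these games that is uniform in $N$.

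On the negative side, accumulated scores can make the successive phases of learning grow geometrically. This mechanism underlies the exponential lower bounds for fictitious play [3], for dominance-solvable games [13], and for potential games [1]. A similar inertia is studied in [4]. The closest work is that of Wu, Xu and Yao [13], who point out that their hard games are not globally variationally stable. Our waiting-time lower bound uses the same mechanism. Our contribution is to determine exactly how much of it survives global strictness. The last-iterate exponent also involves a second cascade, which runs backward in time.

**Organization of the paper.** Sections 2 and 3 describe the games and the algorithm. Section 4 states the results and then proves them. Section 5 concludes, and Appendix A proves two technical lemmas.

## 2. Preliminaries

Consider a game with players $i=1,\dots,N$, action sets $\mathcal S_i$ with $2\le|\mathcal S_i|\le m$, and payoffs $u_i:\prod_j\mathcal S_j\to[0,1]$. For a mixed profile $x$, let $v_{is}(x)=u_i(s;x_{-i})$. Following [5], a pure profile $x^*=(s_1^*,\dots,s_N^*)$ is *globally strict with margin $a$* if
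$$\langle v(x),x-x^*\rangle\le-\tfrac a2\|x-x^*\|\quad\text{for all mixed profiles }x,$$
where $\|\cdot\|$ is the $L^1$ norm. We write $\mathcal G(a,N,m)$ for the class of games with such a profile.

Say that player $i$ *deviates* when playing an action other than $s_i^*$. Put
$$g_{is}=v_{is}-v_{is_i^*}\in[-1,1],\qquad q_i=1-x_{is_i^*},\qquad Q=\sum_iq_i=\tfrac12\|x-x^*\|.$$
Global strictness then reads
$$\sum_i\sum_s x_{is}\,g_{is}(x)\le-aQ(x).\tag{1}$$

**Proposition 1.** *Inequality (1) holds for all $x$ if and only if, at every pure profile $s$,*
$$\sum_{i:\,s_i\ne s_i^*}\big[u_i(s)-u_i(s_i^*;s_{-i})+a\big]\le0 .$$

Indeed, this is (1) at a pure profile, and taking its expectation under $x$ gives (1) in general.

The KL divergence from $x^*$ to $x$ is $D(x)=-\sum_i\log x_{is_i^*}$. Throughout, $a\in(0,1)$ is fixed and
$$\chi=\frac{1+a}{1-a},\qquad \kappa=\log_2\frac1{1-a},\qquad \rho=\log_2\chi,\qquad \alpha=\frac1{1+\kappa}.$$

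## 3. Learning via hedging

The players start with scores $y(1)=0$. In round $t=1,2,\dots$ they play $x(t)$, receive estimates $\hat v(t)$ of their payoff vectors, and update:
$$x_{is}(t)=\frac{e^{y_{is}(t)}}{\sum_{s'}e^{y_{is'}(t)}},\qquad y(t+1)=y(t)+\gamma_t\hat v(t).\tag{HEDGE}$$
The steps $\gamma_t>0$ are deterministic, and $\theta_t=\sum_{j<t}\gamma_j$. Let $\mathcal F_t$ be the history before round $t$, and let $\hat g_{is}=\hat v_{is}-\hat v_{is_i^*}$. We always assume:

- **(H1)** *Unbiased feedback:* $\mathbb E[\hat v(t)\mid\mathcal F_t]=v(x(t))$.

*Perfect information* is the case $\hat v(t)=v(x(t))$. For the upper bounds we also assume one of the following.

- **(H2)** *Vanishing steps and light tails.* We have $\theta_t\to\infty$, and for some $\Gamma\ge1$, $\delta\in(0,\frac12]$ and $V<\infty$,
$$\gamma_t\le\Gamma(1+\theta_t)^{-\delta},\qquad \mathbb E\big[e^{2\Gamma|\hat g_{is}(t)|}\mid\mathcal F_t\big]\le V\quad\text{for all }i,s,t.$$
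- **(H2′)** *Constant steps and two actions.* We have $m=2$, $\gamma_t\equiv\gamma<\log\chi$, and $|\hat g_{is}(t)|\le1$. In this case we set $\Gamma=\max\{1,\gamma\}$ and $\delta=\frac12$.

Hypothesis (H2) covers $\gamma_t=\gamma t^{-\beta}$ for all $\gamma>0$ and $\beta\in(0,1]$. Both hypotheses allow perfect information, as well as payoffs computed against the opponents' realized actions. Hypothesis (H2) also allows additive Gaussian errors of any variance.

Write $g=g_{is}(x(t))$ and $\hat g=\hat g_{is}(t)$. Using $e^w\le1+w+\frac12w^2e^{|w|}$ in the first case and convexity in the second, we get
$$\mathbb E[e^{\gamma_t\hat g}\mid\mathcal F_t]\le\begin{cases}1+\gamma_t(g+V\gamma_t)&\text{under (H2)},\\ 1+\big(g+\tanh\frac\gamma2\big)\sinh\gamma&\text{under (H2′)}.\end{cases}\tag{2}$$
Note that $\gamma<\log\chi$ is equivalent to $\tanh\frac\gamma2<a$.

Below, $c,C>0$ denote constants that may change from line to line. They depend only on $a$ and on the parameters $\Gamma,\delta,V$ or $\gamma$. They never depend on $N$, $m$, $t$ or the game.

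## 4. Analysis and results

### 4.1. Statement of the results

Our first result locates the start of the exponential phase.

**Theorem 2.**

1. *Assume (H2) or (H2′). Let $\varepsilon\in(0,1)$ and $\tau=C(N/\varepsilon)^\alpha\log m$, with $C$ large enough. In every game of $\mathcal G(a,N,m)$,*
$$\mathbb P\Big(\|x(t)-x^*\|\le\tfrac12e^{-c(\theta_t-\tau)}\text{ for all $t$ with }\theta_t\ge\tau\Big)\ge1-\varepsilon .$$
2. *There are $c_a>0$ and $N_a$, depending only on $a$, with the following property. For all $N\ge N_a$ and $m\ge2$, there is a game in $\mathcal G(a,N,m)$ in which, under perfect information and for every step-size sequence,*
$$\|x(t)-x^*\|\ge1\quad\text{whenever}\quad\theta_t\le c_aN^\alpha\max\{\log m,\gamma_1\}.$$

Nonincreasing steps satisfy $\theta_t\le t\gamma_1$, so the theorem also bounds the number of rounds.

**Corollary 3.** *In two-action games with perfect information, Hedge with a constant step $\gamma<\log\chi$ needs $\Theta(N^\alpha)$ rounds in the worst case to come within distance $\frac12$ of $x^*$ and stay there. No nonincreasing step-size sequence improves this order, even if it is tuned to the game.*

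*Remark 1.* It is remarked in [5] that the constant in the global exponential bound is linear in $\sum_i|\mathcal S_i|$. Theorem 2 shows that this can hold only for large $t$. For fixed $c$ and bounded steps, a bound $Ke^{-c\theta_t}$ valid at all rounds requires $K\ge\exp(\Omega(N^\alpha))$.

The next result gives the rates that do not depend on the number of players.

**Theorem 4.**

1. *Assume (H2) or (H2′). For every game in $\mathcal G(a,N,m)$ and every round $T$,*
$$\frac{\mathbb E\,D(x(T))}N\le\frac{C(\log m)^{1+\kappa}}{(1+\theta_T)^{\kappa}},\qquad \frac{\mathbb E\|x(T)-x^*\|}N\le\frac{C(\log m)^{1+\kappa}}{(1+\theta_T)^{\rho}}.$$
2. *Assume perfect information and $\gamma_t\le\Gamma$ for all $t$. For every $T$, each of the inequalities*
$$\frac{D(x(T))}N\ge\frac c{(1+\theta_T)^{\kappa}},\qquad\frac{\|x(T)-x^*\|}N\ge\frac c{(1+\theta_T)^{\rho}}$$
*holds for some $N$ and some game in $\mathcal G(a,N,2)$.*

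Under (H2′), the exponents do not deteriorate as $\gamma$ increases to $\log\chi$. Beyond that value, uniform convergence fails altogether.

**Theorem 5.** *Assume perfect information and $\gamma_t\equiv\gamma>\log\chi$. For every $T$, there are $N$ and a game in $\mathcal G(a,N,2)$ with $\|x(T)-x^*\|\ge cN$.*

*Remark 2.* The finite-variance hypothesis of [5] does not suffice for Theorem 4. Take a two-action game in which deviating always has gain $-1$. Add to the first estimate of this gain an error equal to $\pm\theta_T/\gamma_1$ with probability $\frac12(\gamma_1/\theta_T)^2$ each, and to $0$ otherwise. The error has variance $1$, yet $\mathbb E\|x(T)-x^*\|/N\ge\frac12(\gamma_1/\theta_T)^2$. This is incompatible with the exponent $\rho$ when $a>3/5$.

*Remark 3.* The delay is caused by Hedge's memory, in line with [4, 13]. Take any $m$, with $|\hat g_{is}|\le1$ and $\gamma_t\equiv\gamma<\log\chi$. After each multiplicative update, mix in the uniform strategy with weight $\lambda=(Nm)^{-2}$, as in fixed share [10].

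By (1), the second bound in (2), and (A.1) below, the update lowers $D$ by at least $cQ$ in expectation. The mixing raises $D$ by at most $2N\lambda$. It also keeps each term of $D$ below $H=\log(m/\lambda)$, so that $Q\ge D/(1+H)$. Hence
$$\mathbb ED(x(t+1))\le\Big(1-\frac c{1+H}\Big)\mathbb ED(x(t))+2N\lambda .$$
This variant therefore reaches $\mathbb E\|x-x^*\|=O(N^{-1}\log 2N)$ in $O(\log^2(Nm))$ rounds.

The idea behind the upper bounds is as follows. Call $-\log x_{is_i^*}$ the *height* of player $i$. Heights change at speed at most about $1$, and (1) makes their sum $D$ fall at rate $aQ$. At time $\theta$, all heights are at most about $\theta$. A player of height $h$ must therefore deviate for a total time of about $h$ during $[\theta,2\theta]$. So $D$ shrinks by a factor $1-a$ whenever time doubles, which gives $\kappa$.

A player must also have deviated for a time $h$ in order to *reach* height $h$. Applying this at dyadic distances before round $T$ gains another factor $1+a$ per scale, which gives $\rho=\kappa+\log_2(1+a)$.

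### 4.2. Proofs

Let $\sigma(z)=1/(1+e^{-z})$ and $\psi(z)=\log(1+e^z)$, so that $\psi'=\sigma$. We track the log-odds of deviating,
$$z_i=\log\sum_{s\ne s_i^*}e^{y_{is}-y_{is_i^*}},\qquad\text{for which}\qquad q_i=\sigma(z_i),\quad -\log x_{is_i^*}=\psi(z_i).$$
Write $\langle f(z)\rangle_t=\frac1N\sum_i\mathbb Ef(z_i(t))$, $\bar q_t=\langle\sigma(z)\rangle_t$ and $L=\log m$. Put $\eta_t=V\gamma_t$ under (H2), $\eta_t=0$ under (H2′), and $\gamma_t'=(1+\eta_t)\gamma_t$. The following one-step estimates are proved in Appendix A.

**Lemma 6.** *Assume (H2) or (H2′). There are constants $0\le\ell_0\le\ell\le C$ such that:*

- *(a) $z_i(t+1)\ge z_i(t)-\gamma_t+\xi_i(t)$, where $\xi_i(t)$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[\xi_i(t)\mid\mathcal F_t]=0$ and $\mathbb E[e^{\xi_i(t)}\mid\mathcal F_t]\le e^{\gamma_t\eta_t}$.*
- *(b) $\mathbb E[e^{z_i(t+1)}\mid\mathcal F_t]\le e^{z_i(t)+\gamma_t'}$.*
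- *(c) The quantities $d_t=\langle\psi(z-\ell_0)\rangle_t$ and $w_t=\langle\sigma(z-\ell)\rangle_t$ satisfy $d_t-d_{t+1}\ge(a-\eta_t)\gamma_tw_t$.*

Let $\Lambda_t=\sum_{j<t}\gamma_j\eta_j$. Comparison with an integral gives $\Lambda_t\le C(1+\theta_t)^{1-\delta}$. By (b) and Jensen's inequality,
$$\mathbb Ee^{z_i(t)}\le(m-1)e^{\theta_t+\Lambda_t},\qquad d_t\le L+\theta_t+\Lambda_t.\tag{3}$$
Call round $t$ *late* if $\theta_t$ exceeds a fixed constant that ensures $\eta_t\le a/2$. Since $\sigma(z-u)\ge e^{-u}\sigma(z)$ for $u\ge0$, we have $\mathbb ED(x(t))\le e^{\ell_0}Nd_t$ and
$$d_t-d_{t+1}\ge c\gamma_t\bar q_t\qquad\text{for late }t.\tag{4}$$

The next lemma bounds from below the time that players spend deviating. For $u\ge0$, define the truncated height $P_u(z)=\psi(z)-\psi(z-u)$. It is nondecreasing in $u$ and in $z$. It is also concave as a function of $o=e^z$, since its second derivative in $o$ is $(e^u+o)^{-2}-(1+o)^{-2}$.

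**Lemma 7.** *Assume (H2) or (H2′). For all rounds $p\le t$,*
$$\sum_{j=p}^{t-1}\gamma_jw_j\ge d_p-C\bar q_p-\exp(L+2\theta_p-\theta_t+\Lambda_t),\tag{5}$$
$$\sum_{j=p}^{t-1}\gamma_j'w_j\ge\big\langle P_{\theta_t-\theta_p}(z-\ell_0)\big\rangle_t-C\bar q_t.\tag{6}$$

*Proof.* Fix a player and omit the index $i$. For (5), set
$$\zeta_j=z(p)-\ell-(\theta_j-\theta_p)+\sum_{k=p}^{j-1}\xi(k).$$
By (a), $\zeta_j\le z(j)-\ell$. Convexity gives $\psi(\zeta_{j+1})\ge\psi(\zeta_j)+\sigma(\zeta_j)(\xi(j)-\gamma_j)$. Taking expectations and summing,
$$\sum_{j=p}^{t-1}\gamma_j\,\mathbb E\sigma(z(j)-\ell)\ge\mathbb E\psi(\zeta_p)-\mathbb E\psi(\zeta_t).$$
We have $\psi(\zeta_p)\ge\psi(z(p)-\ell_0)-\ell\sigma(z(p))$. By (a) and (3), we also have $\mathbb E\psi(\zeta_t)\le\mathbb Ee^{\zeta_t}\le\exp(L+2\theta_p-\theta_t+\Lambda_t)$. Averaging over the players proves (5).

For (6), let $\ell_1=\ell+\sup_j\gamma_j'\le C$, $\tilde z_j=z(j)-\ell_1$ and $u_j=\theta_j-\theta_p$. By (b), Jensen's inequality and monotonicity,
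$$\begin{aligned}\mathbb E[P_{u_{j+1}}(\tilde z_{j+1})\mid\mathcal F_j]&\le P_{u_j+\gamma_j'}(\tilde z_j+\gamma_j')\\&=P_{u_j}(\tilde z_j)+\psi(\tilde z_j+\gamma_j')-\psi(\tilde z_j)\\&\le P_{u_j}(\tilde z_j)+\gamma_j'\sigma(z(j)-\ell).\end{aligned}$$
Sum over $j$ and average over the players. Since $P_0=0$ and $P_u(z-\ell_1)\ge P_u(z-\ell_0)-\ell_1\sigma(z)$, this gives (6). ∎

**Proof of Theorem 4, part 1.**

*Step 1: doubling forward in time.* Let $t(\tau)$ be the first round with $\theta_t\ge\tau$, so that $\theta_{t(\tau)}<\tau+\Gamma$. For $\tau\ge\tau_0:=C_0L$, put
$$\tau'=2\tau+L+C_1\tau^{1-\delta}.$$
We choose $C_1$ large, and then $C_0$ so large that $\tau'\le3\tau$, $\sqrt\tau\ge2\Gamma$, and $t(\tau)$ is late.

The rounds $j$ with $\tau\le\theta_j<\tau+\sqrt\tau$ have total step-size at least $\sqrt\tau/2$. By (4), one of them, say $p$, satisfies $\bar q_p\le Cd_{t(\tau)}/\sqrt\tau$. For $t=t(\tau')$, the choice of $C_1$ ensures
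$$L+2\theta_p-\theta_t+\Lambda_t\le2\sqrt\tau-C_1\tau^{1-\delta}+C(4\tau)^{1-\delta}\le-\sqrt\tau .$$
Let $\eta=\sup_{j\ge p}\eta_j\le C\tau^{-\delta}$. Summing (c) from $p$ to $t-1$ and applying (5), we get
$$d_{t(\tau')}\le(1-a+\eta)d_p+C\bar q_p+e^{-\sqrt\tau}\le(1-a+C\tau^{-\delta})\,d_{t(\tau)}+e^{-\sqrt\tau}.$$

Now iterate, with $\tau_{k+1}=\tau_k'$. We have $\tau_k\ge2^k\tau_0$, hence $\tau_{k+1}\le2\tau_k(1+C2^{-\delta k})$, and so $\tau_k\le C2^k\tau_0$. The numbers $f_k=(1-a)^{-k}d_{t(\tau_k)}$ satisfy
$$f_{k+1}\le(1+C2^{-\delta k})f_k+(1-a)^{-k-1}e^{-2^{k/2}}.$$
Thus $f_k\le C(f_0+1)\le CL$, by (3). Since $d_t$ is nonincreasing on late rounds, and (3) covers $\theta_t<\tau_0$, we obtain
$$d_t\le CL\,(1+\theta_t/L)^{-\kappa}\qquad\text{for all }t.\tag{7}$$
This proves the first bound.

*Step 2: doubling backward in time.* We may assume that $\theta_T$ exceeds a large constant, since $\bar q_T\le1$. Consider only rounds $t\le T$ with $\theta_t\ge\theta_T/2$. They are late, and they satisfy $\eta_t\le\eta:=C\theta_T^{-\delta}\le a/2$. Put
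$$r_t=1+\theta_T-\theta_t,\qquad M_t=\langle P_{r_t}(z-\ell_0)\rangle_t=d_t-\langle\psi(z-\ell_0-r_t)\rangle_t .$$
By (a), $z_i(t)-r_t$ is a submartingale. As $\psi$ is convex and increasing, the subtracted term is nondecreasing in $t$. Therefore
$$M_p-M_t\ge d_p-d_t\ge0\qquad(p\le t).\tag{8}$$
Moreover, $0\le M_t\le d_t$ and $M_T\ge\langle\sigma(z-\ell_0-1)\rangle_T\ge c\bar q_T$.

Let $p(r)$ be the last round with $r_t\ge r$, so that $r_{p(r)}<r+\Gamma$. Take $r\ge4\Gamma^2$ such that $r':=2r+4\sqrt r\le\theta_T/2-\Gamma$, and write $p=p(r')$. The rounds $j$ with $p(r+\sqrt r)\le j<p(r)$ have total step-size at least $\sqrt r/2$. By (4) and (8), one of them, say $t$, satisfies $\bar q_t\le CM_p/\sqrt r$.

This round has $r_t\le r'/2$, so $\theta_t-\theta_p=r_p-r_t\ge r_t$. Combining (8), (c) and (6) gives
$$M_p-M_t\ge\frac{a-\eta}{1+\eta}\,(M_t-C\bar q_t).$$
Since $M_t\ge M_{p(r)}$, it follows that
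$$(1+C/\sqrt r)\,M_{p(r')}\ge(1+a-2\eta)\,M_{p(r)}.$$

Iterate the map $r\mapsto r'$ from $r=4\Gamma^2$. Its $k$-th iterate lies between $2^k$ and $C2^k$, so the inequality can be applied $n=\log_2\theta_T+O(1)$ times. The product of the factors $1+C/\sqrt r$ is bounded, and so is $n\eta$. Hence some round $p$ with $\theta_p\ge\theta_T/2$ satisfies
$$c(1+a)^n\bar q_T\le M_p\le d_p\le CL^{1+\kappa}\theta_T^{-\kappa}.$$
As $\rho=\kappa+\log_2(1+a)$, this proves the second bound. ∎

**Proof of Theorem 2, part 1.** The rounds $j$ with $\tau/2\le\theta_j<\tau$ are late, and their total step-size is at least $\tau/4$. By (4) and (7), one of them, say $p$, satisfies
$$\mathbb EQ(x(p))\le CN(L/\tau)^{1+\kappa}.\tag{9}$$

It remains to run a local argument, in the spirit of [5, 8], with constants that do not depend on $N$. By Proposition 1, a lone deviator loses at least $a$. Hence $g_{is}(x)\le-a+2Q(x)$ for $s\ne s_i^*$. Let $O_t=\sum_ie^{z_i(t)}\ge Q(x(t))$. By (2), there are constants $c>0$ and $c_0\in(0,\frac14]$ such that, for late $t$,
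$$\mathbb E[O_{t+1}\mid\mathcal F_t]\le e^{-c\gamma_t}O_t\quad\text{on the event }\{O_t\le c_0\}.$$
So the process $X_t=e^{c(\theta_t-\theta_p)}O_t$, $t\ge p$, stopped when it first exceeds $c_0$, is a nonnegative supermartingale. Also, $O_p\le2Q(x(p))$ whenever $Q(x(p))\le\frac12$. The maximal inequality, applied conditionally on $\mathcal F_p$, gives
$$\mathbb P\Big(\sup_{t\ge p}X_t>c_0\Big)\le\mathbb E\min\{1,O_p/c_0\}\le\frac2{c_0}\,\mathbb EQ(x(p)).$$
By (9) and the choice of $\tau$, this is at most $\varepsilon$. Outside this event, $\|x(t)-x^*\|\le2O_t\le\frac12e^{-c(\theta_t-\tau)}$ for all $t\ge p$. ∎

**Proof of Theorem 2, part 2.** We use a threshold game of Granovetter's type [9]. Let $b=(1-a)/2=2^{-1/\alpha}$. Each player either stays out, which is the action $s_i^*$, or enters through one of $m-1$ identical actions. Let $K_{-i}$ be the number of other entrants. The right choice for player $i$ is to enter if $i\le b(1+K_{-i})$, and to stay out otherwise. The right choice pays $1$ and the wrong one pays $0$.

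Among $K$ entrants, at most $bK$ are right. Their total gain from entering is thus at most $(2b-1)K=-aK$. By Proposition 1, the game belongs to $\mathcal G(a,N,m)$.

Under a mixed profile, $K$ has mean $Q$ and variance at most $Q$. Suppose that $Q\ge n\ge1$. By Chebyshev's inequality, the expected gain $g_i$ from entering satisfies
$$g_i\ge1-2\,\mathbb P(K<i/b)\ge1-2n^{-1/2}\qquad\text{for all }i\le bn(1-n^{-1/4}).\tag{10}$$

The claim at a given round involves only finitely many steps, so we may assume $\theta_t\to\infty$. Interpolate the log-odds linearly to obtain functions $Z_i$ with $Z_i(\theta_t)=z_i(t)$. They are $1$-Lipschitz and start at $\log(m-1)\ge0$. Call a pair $(n,\tau)$ *good* if $\sum_i\sigma(Z_i(\theta))\ge n$ for all $\theta\le\tau$.

Let $(n,\tau)$ be good, with $n\ge n_*:=256/b^2$ and $\tau\ge100$. Set
$$n'=bn(1-2n^{-1/4})(1-\tau^{-1/2}),\qquad\tau'=2\tau(1-n^{-1/2}-\tau^{-1/2}).$$
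By (10), at least $bn(1-2n^{-1/4})$ players have slope at least $1-2n^{-1/2}$ on $[0,\tau]$. These players satisfy $Z_i\ge2\sqrt\tau$ on $[\tau,\tau']$. Since $\sigma(2\sqrt\tau)\ge1-\tau^{-1/2}$, the pair $(n',\tau')$ is good. Note that $bn/4\le n'\le n/2$ and $\tau'\ge3\tau/2$.

To start the recursion, observe that $(N\sigma(-100),\,100+\log(m-1))$ is good by the Lipschitz bound. For large $N$, the pair $(bN/10,\gamma_1)$ is also good, by (10) in the first round with $n=N/2$. So there is a good pair with
$$n_0=N\min\{\sigma(-100),b/10\},\qquad\tau_0\ge\max\{100,\log m,\gamma_1\}.$$
Iterate until the first index at which $n_k<n_*$. The sums of $n_j^{-1/4}$ and of $\tau_j^{-1/2}$ along the way are dominated by geometric series. Hence, with an absolute constant $c$, all the iterates satisfy
$$n_k\ge c\,b^kn_0,\qquad\tau_k\ge c\,2^k\tau_0.\tag{11}$$
At the last index we have $1\le n_k<n_*$, so $2^k=(b^{-k})^\alpha\ge(cn_0/n_*)^\alpha$. Thus $\tau_k\ge c_aN^\alpha\tau_0$, and $Q(x(t))\ge1$ whenever $\theta_t\le\tau_k$. ∎

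The remaining lower bounds rest on the next lemma, proved in Appendix A. It says that any finite schedule of gains that is compatible with (1) can be imitated by a fixed game.

**Lemma 8.** *Fix the steps and a round $T\ge2$. Consider finitely many classes $k$, with masses $\mu_k>0$ and numbers $g_k(t)\in[-1,1]$ for $t<T$. Put $z_k(t)=\sum_{j<t}\gamma_jg_k(j)$, and suppose that*
$$\sum_k\mu_k\,\sigma(z_k(t))\,(g_k(t)+a)\le0\qquad\text{for all }t<T.\tag{12}$$
*Then there are $N$ and a game in $\mathcal G(a,N,2)$ in which, under perfect information,*
$$\frac{\|x(T)-x^*\|}N\ge\frac{\sum_k\mu_k\,\sigma(z_k(T))}{\sum_k\mu_k}.$$

**Proof of Theorem 4, part 2.**

*The KL divergence.* Take the threshold game with $m=2$, and let $k$ be the first index with $\tau_k\ge\theta_T$. If $N$ is large enough, this index exists and $n_k\ge n_*$. By (10), at least $n_{k+1}$ players have $z_i(T)\ge\theta_T/2$. By (11), $2^k\le C(1+\theta_T)$. Therefore
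$$D(x(T))\ge n_{k+1}\psi(\theta_T/2)\ge cN2^{-k(1+\kappa)}(1+\theta_T)\ge cN(1+\theta_T)^{-\kappa}.$$

*The distance.* We first pass height to ever smaller classes of players, and then pass it back to ever larger ones. Let $u_0=\Gamma+\log(100\chi)$. If $\theta_T<16u_0$, the bound holds in any game, because $z_i(T)\ge-\theta_T$. Otherwise, write $\theta_T=2^{n+3}u$ with $n\ge1$ and $u\in[u_0,2u_0)$. Define
$$U_k=u(2^{k+2}+k+2),\qquad R_k=u(2^{k+2}-k-2).$$
These numbers satisfy
$$U_n+R_n=\theta_T,\qquad 2U_k-U_{k+1}=R_{k+1}-2R_k=u(k+1)\le R_k .$$
With $r=\theta_T-\theta$, we assign the following paths $Z(\theta)$ and masses.

| Class | Path on $[0,\theta_T]$ | Mass |
|---|---|---|
| $A_k$, $0\le k\le n$ | $\min\{\theta,\,2U_k-\theta\}$ | $\mu_k$ |
| $B_k$, $0\le k<n$ | $\max\{-\theta,\,\min\{r,\,2R_k-r\}\}$ | $\nu_k$ |
| ballast | $-\theta$ | $2\chi S_0/\sigma(-U_0-\Gamma)$ |

Here $\mu_n=S_n=S_n'=1$ and, for $k=n-1,\dots,0$,
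$$\mu_k=\chi(1+2^{-k})S_{k+1},\qquad S_k=S_{k+1}+\mu_k,$$
$$\nu_k=\frac{S'_{k+1}}{\chi(1+2^{-k})},\qquad S_k'=S_{k+1}'+\nu_k .$$
Since $\prod_k(1+2^{-k})<\infty$, we have
$$S_k'\le2S_{k+1}',\qquad S_0'\le2^n\le S_0\le C(1+\chi)^n,\qquad\nu_0\ge c(1+1/\chi)^n.\tag{13}$$

Every path starts at $0$ and has slopes $\pm1$. Let $F^-(\theta)$ be the sum of $\text{mass}\times\sigma(Z(\theta)-\Gamma)$ over the falling classes. Let $F^+(\theta)$ be the sum of $\text{mass}\times\sigma(Z(\theta)+\Gamma)$ over the rising classes. We claim that
$$F^-(\theta)\ge\chi F^+(\theta)\qquad\text{for almost every }\theta\in[0,\theta_T].\tag{14}$$
Put $\omega=e^{\Gamma-u}\le1/(100\chi)$, so that $e^{\Gamma-uj}\le\omega^j$ for $j\ge1$. There are four cases.

1. If $\theta<U_0$, then $F^+\le2S_0$, and the ballast alone gives $F^-\ge2\chi S_0$.

2. Suppose that $U_k<\theta<U_{k+1}$ with $k<n$. Class $A_k$ is falling, with $Z\ge u(k+1)$. The rising $A$-classes have total mass $S_{k+1}$. Any rising $B$-class has $Z\le2R_{n-1}-R_n=-un$. Thus
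$$F^-\ge\frac{\chi(1+2^{-k})S_{k+1}}{1+\omega^{k+1}},\qquad F^+\le S_{k+1}+(2\omega)^n\le S_{k+1}\big(1+(2\omega)^{k+1}\big).$$

3. Suppose that $R_k<r<R_{k+1}$ with $k<n$. The classes $A_n$ and $B_j$, $j>k$, are falling, with $Z\ge r\ge u(k+1)$. Their total mass is $S'_{k+1}$. Only the classes $B_j$ with $j\le k$ can be rising. Those with $j<k$ then have $Z\le-uk$ and total mass at most $S_0'\le2^{k+2}\chi\nu_k$. Thus
$$F^-\ge\frac{\chi(1+2^{-k})\nu_k}{1+\omega^{k+1}},\qquad F^+\le\nu_k\big(1+4\chi(2\omega)^k\mathbf 1_{k\ge1}\big).$$

4. If $r<R_0$, no class is rising.

In cases 2 and 3, each of $\omega^{k+1}$, $(2\omega)^{k+1}$ and $4\chi(2\omega)^k\mathbf 1_{k\ge1}$ is at most $2^{-k}/3$. Since $(1+2^{-k}/3)^2\le1+2^{-k}$, this proves (14).

For $\theta\in(\theta_t,\theta_{t+1})$, we have $|Z(\theta)-Z(\theta_t)|\le\Gamma$. So (14) implies, for almost every such $\theta$,
$$\sum_{\text{classes}}\text{mass}\times\sigma(Z(\theta_t))\,(Z'(\theta)+a)\le(1+a)F^+(\theta)-(1-a)F^-(\theta)\le0 .$$
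Averaging over $\theta$ gives (12) for the gains $(Z(\theta_{t+1})-Z(\theta_t))/\gamma_t$. Class $B_0$ ends at $Z(\theta_T)=0$, and the total mass is at most $CS_0$. By Lemma 8 and (13), some game satisfies
$$\frac{\|x(T)-x^*\|}N\ge\frac{c\,\nu_0}{S_0}\ge c\chi^{-n}\ge c\,\theta_T^{-\rho}.\qquad∎$$

**Proof of Theorem 5.** Since $e^\gamma>\chi$, we can choose an integer $J\ge1/(1-a)$ with $\sigma(-(J-1)\gamma)\ge\chi\,\sigma(-J\gamma)$. Take two classes of equal mass. In the first $J$ rounds, give them the gains $-1$ and $-1+1/J$, both of which are at most $-a$. Their log-odds become $-J\gamma$ and $-(J-1)\gamma$.

From then on, give $+1$ to the lower class and $-1$ to the higher one, so that they swap places in every round. Condition (12) holds by the choice of $J$. Lemma 8 gives the claim with $c=\sigma(-J\gamma)$; the case $T=1$ is trivial. ∎

## 5. Conclusions

Global strictness makes Hedge exponentially fast in each fixed game. Over games with arbitrarily many players, it gives exactly a power law, with an exponent determined by the margin. In the worst case, the exponential phase begins after a time of order $N^\alpha\log m$.

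Some cases remain open. We have not determined the exponents for constant steps with more than two actions, or the behavior at $\gamma=\log\chi$. Remark 2 shows that heavy-tailed noise changes the answer, and it would be interesting to find the exact exponents under finite variance and under bandit feedback.

## Appendix A. Auxiliary results

**Proof of Lemma 6.** We omit the player and the round where possible.

*Under (H2).* Take $\ell_0=\ell=0$, and let $\pi_s=x_s/q$ for $s\ne s^*$. Then
$$z(t+1)-z(t)=\log\sum_{s\ne s^*}\pi_se^{\gamma_t\hat g_s}.$$
Part (b) follows from (2). For (a), let $\xi=\gamma_t\sum_s\pi_s(\hat g_s-g_s)$. Jensen's inequality and $g_s\ge-1$ give the lower bound on $z(t+1)$. By Jensen's inequality and (2),
$$\mathbb E[e^\xi\mid\mathcal F_t]\le\sum_s\pi_se^{-\gamma_tg_s}(1+\gamma_tg_s+V\gamma_t^2)\le e^{V\gamma_t^2}.$$
For (c), use the standard estimate [7]
$$\psi(z(t+1))-\psi(z(t))=\log\Big(1+\sum_{s\ne s^*}x_s(e^{\gamma_t\hat g_s}-1)\Big)\le\sum_{s\ne s^*}x_s(e^{\gamma_t\hat g_s}-1).\tag{A.1}$$
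Taking expectations with (2), summing over the players and applying (1) proves (c).

*Under (H2′).* Here $z(t+1)=z(t)+\gamma\hat g$ with $|\hat g|\le1$, so (a) and (b) hold with $\xi=0$. For (c), put $h=\tanh\frac\gamma2<a$ and $\ell_0=\log\frac{\sinh\gamma}\gamma$. Then
$$e^{-\ell_0}(e^\gamma-1)=\gamma(1+h),\qquad e^{-\ell_0}(1-e^{-\gamma})=\gamma(1-h).$$
With $q=\sigma(z)$, we have $\sigma(z+u)=q\,\phi_u(q)$, where $\phi_u(q)=1/(q+(1-q)e^{-u})$. The function $\phi_u$ is convex on $[0,1]$, with $\phi_u(0)=e^u$ and $\phi_u(1)=1$.

Let $\Delta(w)=\psi(z-\ell_0+\gamma w)-\psi(z-\ell_0)$. Convexity of $\phi_u$ gives
$$\Delta(1)=q\int_{-\ell_0}^{\gamma-\ell_0}\phi_u(q)\,du\le\gamma q\big(1+(1-q)h\big).$$
For $u\le0$, we have $\phi_u(q)\ge\max\{e^u,\,1-(1-q)e^{-u}\}$. Hence
$$\Delta(-1)=-q\int_{-\gamma-\ell_0}^{-\ell_0}\phi_u(q)\,du\le\gamma q\big(-1+E(q)\big),$$
where $E(q)=\min\{h,\,(1-q)e^{\gamma+\ell_0}\}$. Since $(1-q)h\le E(q)$ and $\Delta$ is convex, we get $\Delta(w)\le\gamma q(w+E(q))$ for all $w\in[-1,1]$. By (H1) and (1),
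$$d_t-d_{t+1}\ge\frac\gamma N\sum_i\mathbb E\big[q_i\,(a-E(q_i))\big].$$

Define $\ell\ge\ell_0$ by $(a-h)(e^\ell-1)=e^{\gamma+\ell_0}$. Let $W=(1-q)(e^\ell-1)$, so that $\sigma(z-\ell)=q/(1+W)$ and $E(q)=\min\{h,(a-h)W\}$. If $W\ge h/(a-h)$, then $aW/(1+W)\ge h$. Otherwise, $aW/(1+W)\ge(a-h)W$. In both cases $E(q)\le aW/(1+W)$, that is, $q(a-E(q))\ge a\,\sigma(z-\ell)$. This proves (c). ∎

**Proof of Lemma 8.** Normalize the masses so that $\sum_k\mu_k=1$. Add a *clock* class of mass $1$ whose prescribed gain is always $-1$. With this class included, inequality (12) is strict. For an integer $n$, put $\lceil n\mu_k\rceil$ players in class $k$, and let $k(i)$ denote the class of player $i$.

For a pure profile $s$, let $t(s)$ be the round $t<T$ for which $\sigma(-\theta_t)$ is closest to the fraction of clock players who deviate. Ties go to the earliest round. Call $s$ *admissible* if
$$\sum_{i:\,s_i\ne s_i^*}\big(g_{k(i)}(t(s))+a\big)\le0 .$$
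For each player $i$ who deviates in $s$, let $G_i(s)=g_{k(i)}(t(s))$ if $s$ is admissible, and $G_i(s)=-1$ otherwise. Set
$$u_i(s)=\tfrac12\big(1+G_i(s)\big),\qquad u_i(s_i^*;s_{-i})=\tfrac12\big(1-G_i(s)\big).$$
This defines every payoff exactly once. By Proposition 1, the game belongs to $\mathcal G(a,N,2)$.

By symmetry, the players of a class share the same strategy in every round. We show by induction on $t\le T$ that their log-odds converge to $z_k(t)$ as $n\to\infty$. This is clear for $t=1$.

Assume that it holds at some $t<T$. Force one player $i$ to deviate, and draw the other actions from $x(t)$. By the law of large numbers, the fraction of deviators in class $k$ tends to $\sigma(z_k(t))$ in probability. The numbers $\sigma(-\theta_j)$ are distinct, and (12) is strict. So, with probability tending to $1$, the profile is admissible and $t(s)=t$. The expected gain of player $i$ therefore tends to $g_{k(i)}(t)$, which completes the induction.

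Finally, $N/n\to2$. Hence $\|x(T)-x^*\|/N$ tends to $\sigma(-\theta_T)+\sum_k\mu_k\sigma(z_k(T))$, where the sum runs over the original classes. Any sufficiently large $n$ gives the claim. ∎
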